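# ADJUSTED SPEEDY CATEGORICAL Q-LEARNING: A COUNTEREXAMPLE AND GENERIC CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böck and Heitzinger proved PAC bounds for Speedy Categorical Policy Evaluation. For policy control they proposed an adjusted update rule and left open whether its expected values converge to the optimal value function. It is shown here that they need not. For every discount factor sufficiently close to one, an MDP with 20 states is constructed on which the synchronous algorithm, with independent samples and equal initial expected values, almost surely ends up overestimating every optimal action value by at least a fixed amount. A variant with a unique optimal policy fails with probability arbitrarily close to one. Conversely, almost sure convergence is proved on every finite MDP that satisfies a nondegeneracy condition, which holds for almost every vector of mean rewards. For discount factors close to one, even these MDPs admit no uniform PAC bound.

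**Key words.** Reinforcement learning, distributional reinforcement learning, Speedy Q-learning, overestimation, Brownian pursuit.

**AMS subject classifications.** 68Q32, 68T05, 60J20, 90C40.

## 1. Introduction.

Speedy Q-learning (SQL) [1] accelerates Q-learning by using two consecutive iterates. Böck and Heitzinger [3] combined it with categorical return distributions [2, 15] and obtained probably-approximately-correct (PAC) bounds for evaluating a fixed policy. In the control case the direct extension produces signed measures. They therefore adjusted the rule so that the current greedy policy is applied to both iterates. The adjusted rule preserves probability measures and performed well in their experiments. Whether its expected values converge to $Q^*$ is the main open problem of their paper [3, Sections 5 and 7].

Sharper bounds for distributional policy evaluation have since been obtained [8, 13, 16], but they do not cover this rule. Devraj et al. [5] studied related momentum recursions for Q-learning. Li et al. [9] showed that maximising over actions makes ordinary Q-learning suboptimal by a factor of the horizon, although it still converges. We know of no earlier proof or disproof of convergence for the adjusted rule.

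In this work the question is answered in the negative. Each change of the greedy action adds a nonnegative bonus to the iterates. When actions are tied, one would expect their estimated gaps to behave like centred random walks, so that only about $\sqrt T$ changes occur in $T$ steps and the bonus averages out. We construct an MDP in which the bonus itself pulls the gaps together, so that changes occur at a linear rate forever. We also prove that such a failure requires an exact tie under some policy.

Section 2 recalls the algorithm, and Section 3 states the results. The counterexample is analysed in Section 4, and the convergence theorem is proved in Section 5.

## 2. Background.

**2.1. Notation.** Consider a finite Markov decision process (MDP) with discount factor $\gamma$, mean rewards $\bar r(x,a)$ and transition probabilities $p(x'|x,a)$. The available actions may depend on the state. We write
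$$MQ(x):=\max_aQ(x,a),\qquad PV(x,a):=\sum_{x'}p(x'|x,a)V(x'),$$
so that $Q^*=\bar r+\gamma PMQ^*$. For a deterministic policy $\pi$, let $P^\pi Q:=P[Q(\cdot,\pi(\cdot))]$.

Return distributions are supported on atoms $z_1<\dots<z_N$. Given a sampled reward $r_k$ and successor $x_k'$ of $(x,a)$, the measure $\mathcal T_k^\pi\eta^{(x,a)}$ is the image of $\eta^{(x'_k,\pi(x_k'))}$ under $z\mapsto r_k+\gamma z$. The categorical projection $\Pi_{\mathcal C}$ is linear and preserves the means of distributions on $[z_1,z_N]$ [10]. The projected Bellman operator $\Pi_{\mathcal C}\mathcal T^\pi$ is a $\sqrt\gamma$-contraction in the maximal Cramér distance $\bar\ell_2$ [15].

**2.2. The Adjusted Update Rule.** Let $Q_k(x,a)$ be the mean of $\eta_k^{(x,a)}$, let $\pi_k$ be greedy for $Q_k$, and put $\alpha_k:=1/(k+1)$. The rule [3, (5.2)] is
$$\eta_{k+1}=\eta_k+\alpha_k\big(\Pi_{\mathcal C}\mathcal T_k^{\pi_k}\eta_{k-1}-\eta_k\big)+(1-\alpha_k)\big(\Pi_{\mathcal C}\mathcal T_k^{\pi_k}\eta_k-\Pi_{\mathcal C}\mathcal T_k^{\pi_k}\eta_{k-1}\big).\tag{2.1}$$
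With a fixed policy $\pi$ in place of $\pi_k$, this is Speedy Categorical Policy Evaluation (SCPE). It converges almost surely to the fixed point of $\Pi_{\mathcal C}\mathcal T^\pi$ [3, Corollary 3.3].

**2.3. Two Results from Probability.** The first was conjectured by Bramson and Griffeath [4] and proved by Ratzkin and Treibergs [14].

**Theorem 2.1.** *Let five independent standard Brownian motions on $\mathbb R$ start at $1,0,0,0,0$. The time until one of the last four meets the first has finite expectation.*

A set $\mathcal K$ is *small* for a Markov chain if, for some $n$, the $n$-step transition laws from all points of $\mathcal K$ dominate a common nonzero measure. The following is standard [11, Chapters 9, 10 and 17].

**Theorem 2.2.** *Suppose that a small set $\mathcal K$ is reached almost surely from every state and that the expected return time to $\mathcal K$ is bounded on $\mathcal K$. Then, from every initial state, the fraction of time spent in $\mathcal K$ converges almost surely to the same positive constant.*

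## 3. Convergence and Failure of the Adjusted Rule.

**Assumption 1.** The MDP is finite, $0<\gamma<1$, and the rewards are bounded in absolute value by $R_{\max}$. The $N\ge2$ atoms satisfy $-z_1=z_N=V_{\max}:=R_{\max}/(1-\gamma)$. Starting from $\eta_{-1}=\eta_0$, all state-action pairs are updated by (2.1) in every iteration. The samples are independent across pairs and iterations. Ties are broken by a fixed order of the actions.

The main result is a counterexample.

**Theorem 3.1.** *There is $\gamma_0<1$ with the following property. For every $\gamma\in(\gamma_0,1)$ there are $\mu>0$ and an MDP with 20 states, at most five actions per state, deterministic transitions and $R_{\max}=9$ such that, under Assumption 1 and for every constant $Q_0$,*
$$\liminf_{T\to\infty}\ \min_{(x,a)}\big(Q_T(x,a)-Q^*(x,a)\big)\ge\mu\qquad\text{almost surely.}$$

For a deterministic policy $\pi$ and an action $a\ne\pi(x)$, define the linear functional
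$$A_{\pi,x,a}(y):=q(x,a)-q(x,\pi(x)),\qquad q:=(I-\gamma P^\pi)^{-1}y.$$
Thus $A_{\pi,x,a}(\bar r)$ is the advantage of $a$ under $\pi$. We call the MDP *nondegenerate* if all these advantages are nonzero. There are finitely many functionals, and none vanishes identically. Hence, for fixed $p$ and $\gamma$, nondegeneracy holds for all $\bar r$ outside finitely many hyperplanes.

Theorem 3.1 has two consequences. In both, Assumption 1 holds, $\gamma\in(\gamma_0,1)$, $Q_0$ is constant, and $\delta\in(0,1)$ is arbitrary.

**Corollary 3.2.** *There is an MDP with 22 states and a unique optimal policy $\pi^*$ on which, with probability at least $1-\delta$, $Q_T$ does not converge to $Q^*$ and $\pi_T\ne\pi^*$ for all $T\ge1$.*

**Corollary 3.3.** *For every sufficiently large $T$ there is a nondegenerate MDP with 40 state-action pairs and $R_{\max}=9$ on which $\|Q_T-Q^*\|_\infty>\mu/2$ with probability at least $1-\delta$.*

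On each fixed nondegenerate MDP, however, the algorithm converges.

**Theorem 3.4.** *Let Assumption 1 hold and let the MDP be nondegenerate. Then, for every $\eta_0$, almost surely $Q_T\to Q^*$, the policy $\pi_T$ eventually equals the unique optimal policy $\pi^*$, and $\eta_T$ converges in $\bar\ell_2$ to the fixed point of $\Pi_{\mathcal C}\mathcal T^{\pi^*}$.*

A unique optimal policy suffices for the convergence of categorical Q-learning [15]. By Corollary 3.2, it does not suffice for (2.1). By Corollary 3.3, the rule has no sample complexity bound that depends only on the size of the MDP, $N$, $\gamma$, $R_{\max}$, the accuracy and the confidence. This applies to the Cramér distance as well, since the difference of two means is at most $\sqrt{2V_{\max}}$ times that distance. The PAC theorem of [3] therefore cannot be extended to the adjusted rule at any rate.

## 4. Analysis.

Steps 1 and 2 concern general MDPs. Step 3 defines the example and reduces it to a system of five particles. Steps 4 to 6 show that the distances between the particles are positive recurrent.

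### 4.1. Step 1: The Switching Bonus.

Put $\mathcal D_k:=(k+1)\eta_{k+1}-k\eta_k$ for $k\ge-1$. As in [3, Lemma 4.3], linearity turns (2.1) into
$$\mathcal D_k=\Pi_{\mathcal C}\mathcal T_k^{\pi_k}\mathcal D_{k-1},\qquad\mathcal D_{-1}=\eta_0.\tag{4.1}$$
Let $d_k$ be the means of $\mathcal D_k$ and let $S_k:=kQ_k$. Then $\|d_k\|_\infty\le V_{\max}$, the policy $\pi_k$ is greedy for $S_k$, and
$$S_{k+1}=S_k+d_k,\qquad d_k(x,a)=r_k+\gamma u_k(x_k'),\qquad u_k(x):=d_{k-1}(x,\pi_k(x)).\tag{4.2}$$
For $k\ge1$ define the *switching bonus*
$$b_k(x):=MS_{k-1}(x)-S_{k-1}(x,\pi_k(x))\ge0.$$
It vanishes if $\pi_k(x)=\pi_{k-1}(x)$, and
$$u_k=MS_k-MS_{k-1}+b_k.\tag{4.3}$$
This is the identity behind the "be the leader" inequality of online learning [7]. For $Y_k:=S_k-\gamma PMS_{k-1}$ it gives
$$Y_{k+1}-Y_k=\bar r+\gamma Pb_k+w_k,\tag{4.4}$$
where $w_k:=d_k-\bar r-\gamma Pu_k$ is a bounded martingale difference. Consequently, almost surely,
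$$Q_T=\bar r+\gamma P\Big(MQ_T+\frac1T\sum_{k<T}b_k\Big)+o(1).\tag{4.5}$$

Call a time $k$ *critical* if $|A(Y_k)|\le4V_{\max}/(1-\gamma)$ for one of the functionals $A=A_{\pi,x,a}$.

**Lemma 4.1.** *If $\pi_k\ne\pi_{k-1}$, then $k$ is critical.*

*Proof.* Take $\pi=\pi_k$ and $a=\pi_{k-1}(x)\ne\pi(x)$. Then $|S_k(x,a)-S_k(x,\pi(x))|\le2V_{\max}$ and $\|Y_k-(I-\gamma P^\pi)S_k\|_\infty\le V_{\max}$. Now apply $A_{\pi,x,a}$. ∎

### 4.2. Step 2: Frozen Samples.

Fix an MDP with deterministic rewards $r(x,a)$ and successors $x'=x'(x,a)$, and fix $V>0$. A *$\zeta$-run of length $m$* is a sequence $S_{s-1},\dots,S_{s+m}$, with greedy policies $\pi_k$ and increments $\|d_k\|_\infty\le V$, such that
$$|d_k(x,a)-r(x,a)-\gamma u_k(x')|\le\zeta\qquad(s\le k<s+m).$$
Its starting point is arbitrary.

**Lemma 4.2.** *(a) As $m\to\infty$ and $\zeta\to0$, we have $\sum_{k=s}^{s+m-1}\|b_k\|_1=o(m)$, uniformly over all $\zeta$-runs of length $m$.*

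*(b) If the MDP is nondegenerate, the number of policy changes in a $0$-run is bounded by a constant depending only on the MDP and $V$.*

*Proof.* (a) Constants $C$ in this proof depend only on the MDP and $V$. Let $\mathcal U$ be the set of pairs $(x,\pi_k(x))$ with $s\le k<s+m$. Let $V_{\mathcal U}$ be the optimal state value when only these pairs are allowed. With sums taken over the run, put
$$\chi:=\max_{(x,a)\in\mathcal U}\big(MS_s(x)-S_s(x,a)\big),\qquad y:=\sum_ku_k,\qquad L:=\sum_kb_k.$$
Comparison with value iteration on $\mathcal U$ gives $u_k\le V_{\mathcal U}+C\gamma^{k-s}+C\zeta$. Hence $y\le mV_{\mathcal U}+C(1+\zeta m)$. For $(x,a)\in\mathcal U$, summing (4.3) gives
$$\begin{aligned}y(x)&\ge S_{s+m}(x,a)-S_s(x,a)+L(x)-\chi-2V\\&\ge mr(x,a)+\gamma y(x')+L(x)-\chi-2V-\zeta m.\end{aligned}$$
Dropping $L\ge0$ and iterating yields $y\ge mV_{\mathcal U}-C(1+\chi+\zeta m)$. Insert both bounds on $y$ into the display, with $a$ optimal for $V_{\mathcal U}$. This gives
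$$\|L\|_1\le C(1+\chi+\zeta m).\tag{4.6}$$

Let $\phi_j$ be the supremum of $\|L\|_1$ over $\zeta$-runs of length at most $m$ with $|\mathcal U|\le j$, where $\phi_0=0$. Fix $\theta>0$. If $\chi>\theta m$, the pair attaining $\chi$ is not selected in the first $\lfloor\theta m/(2V)\rfloor+1$ steps, so these steps use fewer pairs. Remove them and repeat, until the remaining run has $\chi\le\theta m$. By (4.6),
$$\phi_j\le(2V/\theta)\phi_{j-1}+C(1+\theta m+\zeta m).$$
Since $\theta$ is arbitrary, induction on $j$ gives $\phi_j=o(m)$.

(b) Here (4.4) holds with $w_k=0$. By (a), each functional satisfies $A(Y_{k+m})-A(Y_k)=mA(\bar r)+o(m)$, uniformly in $k$ and in the run. Since $A(\bar r)\ne0$, the times at which $|A(Y_k)|\le4V/(1-\gamma)$ lie in an interval of bounded length. Lemma 4.1, with $V$ in place of $V_{\max}$, finishes the proof. ∎

### 4.3. Step 3: The Example.

The states are $s_i,g_i,g_i',h_i$ for $i=1,\dots,5$. At $s_i$ there are five actions, labelled $1,\dots,5$ in the tie-breaking order. Every other state has one action.

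| State | Action | Reward | Successor |
|---|---|---|---|
| $s_i$ | $j\ne i$ | $0$ | $g_j$ |
| $s_i$ | $i$ | $-\gamma^2$ | $g_i'$ |
| $g_i$ | – | $0$ | $h_i$ |
| $g_i'$ | – | $\gamma$ | $h_i$ |
| $h_i$ | – | $\xi^i$ | $s_i$ |

The random reward is
$$\xi^i:=I^iJ^i-\varepsilon i/5.$$
Here $I^i$ is Bernoulli with a small parameter $\varepsilon$. The independent variable $J^i$ has density $\frac1{16}(1+\frac{3i}{320}z)$ on $[-8,8]$. This density is at least $1/32$, and $\mathbb EJ^i=i/5$. Thus $\mathbb E\xi^i=0$ and $\operatorname{Var}\xi^i=\frac{64}3\varepsilon+O(\varepsilon^2)$. When $I^i=1$, we say that $i$ *jumps*, with size $J^i$.

All policies are optimal, and $Q^*$ vanishes except for the value $\gamma$ at the states $g_i'$. If a common action set is wanted, one can copy each single action and give the copies the reward $-9$. They are never greedy for $k\ge1$.

The rewards $-\gamma^2$ and $\gamma$ cancel, as in potential-based shaping [12], but they leave a permanent offset in $S_k$. Adding a constant $q$ to $Q_0$ adds $\gamma^{k+1}q$ to all of $d_k$ and changes no policy, so assume $Q_0=0$. With $\rho:=\gamma^3$, recursion (4.2) gives $d_k(h_i)=\xi_k^i$ for $k=0,1,2$ and, for $k\ge0$,
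$$S_{k+3}(s_i,j)=\gamma^2\Big(\sum_{t=0}^kd_t(h_j)-\mathbb 1_{\{i=j\}}\Big),\qquad d_{k+3}(h_i)=\xi^i_{k+3}+\rho\,d_k(h_{\pi_{k+3}(s_i)}).\tag{4.7}$$

Let the *leader* $\lambda_k$ be the smallest $j$ maximising $\sum_{t\le k}d_t(h_j)$. Remove the common motion by setting
$$v_k^i:=d_k(h_i)-\rho\,d_{k-3}(h_{\lambda_{k-3}}),\qquad X_k:=\sum_{t=0}^kv_t,$$
where the subtracted term is zero for $k<3$. We regard $X_k^1,\dots,X_k^5$ as particles. Their maximum $X_k^{\max}$ is attained by $\lambda_k$. Let $G_k$ (the *lead*) and $H_k$ be the distances from the leader to the second and third highest particles. Put
$$R_k:=\sum_i(X_k^{\max}-X_k^i),\qquad\Sigma_k:=\sum_{i\ne\lambda_k}X_k^i.$$

By (4.7), $\pi_{k+3}(s_i)=\lambda_k$ for every $i\ne\lambda_k$. The remaining choice $\sigma_k:=\pi_{k+3}(s_{\lambda_k})$ is the leader if $G_k>1$ and the runner-up if $G_k<1$. With unit vectors $\mathbf e_i$, we obtain
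$$v_{k+3}=\xi_{k+3}+\kappa_k\mathbf e_{\lambda_k},\qquad\kappa_k:=\rho\,(v_k^{\sigma_k}-v_k^{\lambda_k}).\tag{4.8}$$
Thus the particles are independent centred random walks, except that a leader with a lead of at most one may receive a *kick* $\kappa_k$ three steps later.

Let $\operatorname{osc}$ denote the largest minus the smallest coordinate, and put $o_k:=\operatorname{osc}v_k$. We always have $\operatorname{osc}\xi_k\le17$, and $\operatorname{osc}\xi_k\le\varepsilon$ if no particle jumps. Therefore
$$|\kappa_k|\le\rho\,o_k,\qquad o_{k+3}\le\operatorname{osc}\xi_{k+3}+|\kappa_k|,\qquad o_k\le17/(1-\rho).\tag{4.9}$$
The differences of the coordinates of $X_k$, together with the three pending kicks $\kappa_t\mathbf e_{\lambda_t}$ for $k-2\le t\le k$, form a Markov chain. Its state space is restricted to kicks of size at most $17\rho/(1-\rho)$.

A state of this chain is *calm* if the pending kicks vanish and $G>2$. A calm state with $G\le20$ is an *encounter*. From a calm state with $G>20$, the chain stays calm, with the same leader, up to and including the next encounter.

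From now on $\rho$ is sufficiently close to one and $\varepsilon$ is sufficiently small in terms of $\rho$. Positive constants $c,C$ are absolute, $C_\rho$ may depend on $\rho$, and $C_*$ may depend on both $\rho$ and $\varepsilon$.

**Lemma 4.3.** *From any state, the probability of waiting longer than $t/\varepsilon$ for a calm state is at most $Ce^{-ct}$.*

*Proof.* After $\lceil1/\varepsilon\rceil$ steps without jumps, (4.9) gives $o_k\le1/2$ until the next jump. Suppose that this jump occurs within another $\lceil1/\varepsilon\rceil$ steps, is made by the current leader alone, has size at least $7$, and is followed by two steps without jumps. The lead then exceeds $5$ at three consecutive times, so the state is calm. The whole event has probability at least $c$. Now iterate. ∎

### 4.4. Step 4: Encounters.

Restart the clock at an encounter. Put $m:=\lceil250/\varepsilon\rceil$, and let $D$ be the first calm time with $D\ge m$. By Lemma 4.3,
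$$\mathbb P(\varepsilon D>t)\le Ce^{-ct}.\tag{4.10}$$
Call the encounter *isolated* if $H_0>20+17m/(1-\rho)$. In that case the same two particles are highest throughout $[0,m]$, by (4.9).

**Lemma 4.4.** *From every encounter,*

*(a) $\mathbb EG_D\le C$;*

*(b) $\mathbb E[\Sigma_D-\Sigma_0]\le-c$;*

*(c) $\mathbb E[\Sigma_D-\Sigma_0]\le-c/(1-\rho)$ if the encounter is isolated.*

*Proof.* For (a), put $\Lambda:=\sum_{k=1}^D\operatorname{osc}\xi_k$. Wald's identity and (4.10) give $\mathbb E\Lambda\le C$. Since no kick is pending at time $0$, (4.9) gives $o_k\le\Lambda$ for $1\le k\le D$. After the last time in $[0,D]$ with $G\le20$, no kick is created and at most three are delivered. As $|G_k-G_{k-1}|\le o_k$, we obtain $G_D\le20+4\Lambda$.

For (b) and (c), note that for any index $l$,
$$\Sigma_{k+1}-\Sigma_k=\sum_{i\ne l}\xi_{k+1}^i+\kappa_{k-2}\mathbb 1_{\{l\ne\lambda_{k-2}\}}+(X_k^{\max}-X_k^l)-(X_{k+1}^{\max}-X_{k+1}^l).$$
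Put $e_k:=0$ and $l_k:=\lambda_k$ for $k\le2$. For $k\ge3$ put
$$e_k:=\min\Big\{|\kappa_{k-2}|\mathbb 1_{\{\lambda_k\ne\lambda_{k-2}\}},\ X_k^{\max}-X_k^{\lambda_{k-2}}\Big\}.$$
Let $l_k:=\lambda_k$ if the first entry attains the minimum, and $l_k:=\lambda_{k-2}$ otherwise. Define the *overshoot* $a_k:=X_{k+1}^{\max}-X_{k+1}^{l_k}\ge0$. Since $l_k$ is known at time $k$, optional stopping gives
$$\mathbb E[\Sigma_D-\Sigma_0]\le\mathbb E\sum_{k<D}e_k-\mathbb E\sum_{k<D}a_k.\tag{4.11}$$

*The first sum tends to zero as $\varepsilon\to0$, for fixed $\rho$.* Let $y_k$ be the sum of $\rho^t$ over those $t\ge0$ for which a jump occurs at time $k-3t\ge1$. By (4.9), $o_k\le\varepsilon/(1-\rho)+16y_k$. Moreover, $e_k\le\min\{o_{k-2},o_{k-1}+o_k\}$. Hence
$$e_k\le C_\rho\varepsilon\mathbb 1_{\{\lambda_k\ne\lambda_{k-2}\}}+16\sqrt{y_{k-2}(y_{k-1}+y_k)}.\tag{4.12}$$
The three variables under the root depend on different residue classes modulo three, so they are independent. Also $\mathbb E\sqrt{y_k}\le5\varepsilon\sum_t\rho^{t/2}$. The root therefore has expectation at most $C_\rho\varepsilon^2$, and it is always at most $C_\rho$. Splitting the sum at $k=\varepsilon^{-3/2}$ and using (4.10), its total contribution is at most $C_\rho\sqrt\varepsilon$.

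It remains to count changes of leader. In an interval without jumps, $\|v_k\|_\infty\le C_\rho\varepsilon$ after the first $C_\rho\log(1/\varepsilon)$ steps. From then on, let $c_k=0$ for three steps and $c_{k+3}=\rho(c_k+v_k^{\lambda_k})$. Define
$$\tilde d_k(h_i)=\frac{v_k^i+c_k}\varepsilon,\qquad\tilde d_{k+1}(g_i)=\tilde d_{k+1}(g_i')=\gamma\tilde d_k(h_i),\qquad\tilde d_{k+2}(s_i,j)=\gamma^2\tilde d_k(h_j).$$
Choose the partial sums so that $\tilde S_{k+3}(s_i,j)$ equals $\gamma^2(X_k^j-\mathbb 1_{\{i=j\}})/\varepsilon$ up to a term independent of $j$. By (4.8), this is a $0$-run, with $V=C_\rho$, of the MDP that has the same transitions, reward $-i/5$ at $h_i$, and reward zero elsewhere.

That MDP does not depend on $\varepsilon$. Under any deterministic policy, the value of $h_j$ is a rational function of $\rho$ which equals $-j/5$ at $\rho=0$. These five values are distinct for all but finitely many $\rho$, so the MDP is nondegenerate for $\rho$ close to one. A change of leader causes a policy change three steps later. By Lemma 4.2(b), each interval without jumps therefore contains at most $C_\rho\log(1/\varepsilon)$ changes of leader. The expected number of jumps up to $D$ is at most $C$. Thus the first term of (4.12) contributes at most $C_\rho\varepsilon\log(1/\varepsilon)$.

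*Overtaking.* Consider the following event. Each successive jump occurs within $1/(10\varepsilon)$ steps and is made by the leader alone. If the lead just before adding the jump exceeds $6$, the size lies in $[-4,-7/2]$. Otherwise the size lies in $[-8,-15/2]$, and the event is complete.

Between jumps the lead changes by at most $1/10$. Hence at most six jumps are needed, and the event has probability at least $c$. Until the last jump the lead exceeds $1$, so there are no kicks. After that jump the old leader trails the new one by an amount in $[3/2,7]$. The corresponding overshoot is at least $3/2$, and (4.11) proves (b).

*Oscillation.* Now let the encounter be isolated, with highest particles $i>j$. Put
$$\Delta_k:=X_k^i-X_k^j,\qquad\delta_k:=v_k^i-v_k^j,\qquad\nu:=\varepsilon(i-j)/5\in[\varepsilon/5,4\varepsilon/5].$$
Whichever particle leads, (4.8) gives
$$\delta_{k+3}=\xi^i_{k+3}-\xi^j_{k+3}-\rho\,\delta_k\mathbb 1_{\{|\Delta_k|<1\}},\tag{4.13}$$
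where the indicator may take either value if $|\Delta_k|=1$. If $j$ leads initially, first require an overtaking. In either case we then have $\Delta\in(1,20]$ and no pending kicks.

Let $\Delta^0$ be the continuation without jumps. Along it, (4.13) gives inductively $\delta_k\in[-\nu,0]$ and $\delta_k+\delta_{k+3}\le-\nu$. Thus $\Delta^0$ falls below $-3/8$ within $210/\varepsilon$ steps, and it spends at least $1/(8\varepsilon)$ steps in $[-3/8,-1/4]$. With probability at least $c$, the only further jump up to time $m$ is made by $i$, at one of these times $k_1$, and has size $J\in[3/4,1]$.

Put $n:=\lfloor1/(10(1-\rho))\rfloor$, so that $\rho^n\ge0.9$. For small $\varepsilon$, the path $\Delta^0$ stays in $[-1/2,-1/4]$ for $3n$ steps after $k_1$. As long as $|\Delta|<1$, recursion (4.13) is linear and gives
$$\Delta_k=\Delta_k^0+J\,\frac{1-(-\rho)^{t+1}}{1+\rho}\qquad(k_1+3t\le k\le k_1+3t+2).$$
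For $0\le t<n$, the right-hand side lies in $[0.2,0.75]$ if $t$ is even and in $[-0.5,-0.15]$ if $t$ is odd. By induction, the formula holds for all these $t$. The leader therefore changes every three steps. Each of the $n-1$ changes after $k_1$ has $l_k=\lambda_k=\lambda_{k-2}$ and overshoot at least $0.15$, and all occur before time $m$. Now (4.11) proves (c). ∎

### 4.5. Step 5: Pursuit.

**Lemma 4.5.** *From a calm state, the time $\tau\ge0$ until the first encounter satisfies*
$$\varepsilon\,\mathbb E\tau\le C\min\big\{G_0R_0,\ H_0^{6/5}R_0^{4/5}\big\}.$$

*Proof.* Up to $\tau$ the particles are independent random walks. Relabel them so that the leader is particle $1$. We first show that
$$\varepsilon\,\mathbb E\tau\le CR_0^2.\tag{4.14}$$
Let $Z$ be a five-dimensional Brownian motion from the origin with variance parameter $64/3$. Let $\tau_*$ be the first time at which $\max_jZ^j-Z^1=2$. By Theorem 2.1, $\mathbb E\tau_*<\infty$, so Doob's inequality gives $\mathbb E\sup_t|Z_{t\wedge\tau_*}|^2<\infty$. By dominated convergence there is $K\ge1$ with
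$$\mathbb E\big[(1+4\operatorname{osc}Z_K)^2;\ \tau_*>K\big]\le1/4.$$

Suppose that $R_0\le r$, and run the walks for $t=\lceil Kr^2/\varepsilon\rceil$ steps. On $\{\tau>t\}$ we have $R_t\le r':=r+4\operatorname{osc}(X_t-X_0)$. On the same event, the rescaled path $(X-X_0)/r$ lies in the closed set of paths with $\max_jZ^j-Z^1\le1$ throughout. The rescaled free walks converge to $Z$ as $r\to\infty$ and $\varepsilon\to0$, and their fourth moments are bounded. Hence
$$\mathbb E[r'^2;\ \tau>t]\le r^2/2$$
for all $r\ge r_0$ and $\varepsilon\le\varepsilon_0$, where $r_0$ and $\varepsilon_0$ are absolute. Iterate with $r'$ in place of $r$, starting from $\max\{R_0,r_0\}\le CR_0$. The expected durations of the stages are bounded by a geometric series, which proves (4.14).

From now on let $t:=\lceil R_0^2/\varepsilon\rceil$. The Markov property and (4.14) give
$$\varepsilon\,\mathbb E(\tau-t)^+\le CR_0^2\,\mathbb P(\tau>t)+C\,\mathbb E|X_{\tau\wedge t}-X_0|^2\le C\varepsilon\,\mathbb E[\tau\wedge t].$$
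It therefore suffices to bound $\mathbb E[\tau\wedge t]$.

The distance from the leader to the initial runner-up is a positive martingale up to $\tau$. Stop it also when it reaches $R_0$, which happens with probability at most $G_0/R_0$. Its stopped second moment is at most $(R_0+17)G_0$, so the expected stopping time is at most $CG_0R_0/\varepsilon$. Hence
$$\varepsilon\,\mathbb E[\tau\wedge t]\le CG_0R_0+\varepsilon tG_0/R_0\le CG_0R_0.$$

For the other bound, let $x$ and $y$ be the distances from the leader to the initial second and third particles, each increased by a large absolute constant. Put $f:=(xy)^{3/5}$. Up to $O(\varepsilon^2)$, the increments of $x$ and $y$ have variance $2\cdot\frac{64}3\varepsilon$ and covariance $\frac{64}3\varepsilon$. They are bounded, with third absolute moments $O(\varepsilon)$. Furthermore,
$$f_{xx}+f_{xy}+f_{yy}=f\Big(-\frac6{25}(x^{-2}+y^{-2})+\frac9{25xy}\Big)\le-\frac3{50}f\,(x^{-2}+y^{-2}).$$
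The Taylor remainder is $O(\varepsilon f(x^{-3}+y^{-3}))$, which is absorbed if the added constant is large. Since $x^{-2}+y^{-2}\ge2f^{-5/3}$, the drift of $f$ before $\tau$ is at most $-c\varepsilon f^{-2/3}$. Therefore
$$\varepsilon\,\mathbb E\sum_{k<\tau}f_k^{-2/3}\le Cf_0,\qquad\mathbb E\sum_{k<\tau\wedge t}f_k\le tf_0.$$
Hölder's inequality, applied to $1=(f^{-2/3})^{3/5}f^{2/5}$, gives
$$\varepsilon\,\mathbb E[\tau\wedge t]\le Cf_0(\varepsilon t)^{2/5}\le CH_0^{6/5}R_0^{4/5}.\qquad∎$$

### 4.6. Step 6: Concluding the Proof of Theorem 3.1.

It is classical that boundary effects can make a random walk with zero interior drift positive recurrent [6]. Here the Lyapunov function is the dispersion of the four followers,
$$W:=\sum_{i<j,\ i,j\ne\lambda}(X^i-X^j)^2=4|X|^2-4(X^{\max})^2-\Sigma^2.$$

*Proof of Theorem 3.1.* Start at an encounter and translate the particles so that $X_0^{\max}=0$. Then $\Sigma_0=-R_0$. Let $D$ be as in Step 4, and let $D+\tau$ be the first encounter at or after $D$.

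A kick delivered at time $k+1$ acts on a particle that led at time $k-2\ge1$. At time $k$ this particle is within $C_\rho k$ of the origin. Expanding $|X_{k+1}|^2$ and using (4.10) therefore gives $\mathbb E[|X_D|^2-|X_0|^2]\le C_*$. Since $\Sigma_D^2\ge R_0^2-2R_0(\Sigma_D-\Sigma_0)$, we obtain
$$\mathbb E[W_D-W_0]\le2R_0\,\mathbb E[\Sigma_D-\Sigma_0]+C_*.$$
During the pursuit the followers remain the same and move freely, so $\mathbb E[W_{D+\tau}-W_D]\le C\varepsilon\,\mathbb E\tau$. Thus
$$\Gamma:=\mathbb E\big[W_{D+\tau}-W_0+\varepsilon(D+\tau)\big]\le2R_0\,\mathbb E[\Sigma_D-\Sigma_0]+C\varepsilon\,\mathbb E\tau+C_*.$$

We have $R_D\le R_0+C_\rho D$, $H_D\le H_0+C_\rho D$ and $G_D\le20+C_\rho D$. There are two cases.

- For an isolated encounter, the first bound of Lemma 4.5 and Lemma 4.4(a) give $\varepsilon\,\mathbb E\tau\le CR_0+C_*$. By Lemma 4.4(c),
$$\Gamma\le\Big(C-\frac c{1-\rho}\Big)R_0+C_*.$$
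- For any other encounter, $H_0\le C_*$. The second bound of Lemma 4.5 and Lemma 4.4(b) give
$$\Gamma\le-cR_0+C_*R_0^{4/5}.$$

Because $c$ and $C$ are absolute, we can choose $\gamma_0$ so that the coefficient in the first case is negative for all $\gamma>\gamma_0$. Fix such a $\gamma$, and then fix a sufficiently small $\varepsilon$. There is $R_*\ge100$ such that $\Gamma\le0$ whenever $R_0>R_*$.

Let $\mathcal K$ be the set of encounters with $R\le R_*$. Both $W$ and $\Gamma$ are bounded above on $\mathcal K$. Summing over successive cycles and using $W\ge0$, we find that $\mathcal K$ is reached in finite expected time from every encounter, and that the expected return time is bounded on $\mathcal K$. By Lemmas 4.3 and 4.5, $\mathcal K$ is reached almost surely from every state.

The set $\mathcal K$ is small. Indeed, the law of $\xi$ dominates a positive multiple of Lebesgue measure on $[-7,7]^5$. From a point of $\mathcal K$, move along a straight line, in a fixed number of short steps, to the configuration with the same leader at $0$ and the others at $-3$. In one more step, move to $(0,-3,-3,-3,-3)$. Every path within $1/4$ of this one has lead greater than $1$ at all times, and so creates no kicks. The resulting transition laws dominate a common multiple of Lebesgue measure on a fixed ball of calm states.

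By Theorem 2.2, visits to $\mathcal K$ have a positive deterministic frequency. With conditional probability at least $c$, each visit is followed within $1/\varepsilon$ steps by the overtaking event of Step 4. If the overtaking occurs between times $k$ and $k+1$, then (4.7) gives
$$b_{k+4}(s_i)=\gamma^2\big(X_k^{\max}-X_k^{\lambda_{k+1}}\big)\ge\gamma^2\qquad(i\notin\{\lambda_k,\lambda_{k+1}\}).$$
Keep a visit only if it is more than $1/\varepsilon$ steps after the last one kept, and apply the strong law for bounded martingale differences. With $B_T:=\sum_{k<T}b_k$, this yields a constant $\mu_0>0$ such that
$$\liminf_{T\to\infty}\ \max_iB_T(s_i)/T\ge\mu_0\qquad\text{almost surely.}$$

Finally, put $\Psi_T:=Q_T-Q^*$. All actions are optimal, so (4.5) reads
$$\Psi_T(x,a)=\gamma\big(M\Psi_T(x')+B_T(x')/T\big)+o(1).$$
Taking the minimum gives $\min\Psi_T\ge-o(1)$. Every $s_i$ can be reached from every pair in at most six transitions. Iterating along such a path proves the theorem with $\mu=\gamma^6\mu_0$. ∎

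*Proof of Corollary 3.2.* Add a sixth action at each $s_i$. It pays $-K$ and leads to a new state. That state pays $(K+\mu/2)/\gamma$ and leads to a new absorbing state with reward zero. The new action has optimal value $\mu/2$, while the old actions at $s_i$ have optimal value $\rho\mu/2$. Hence the optimal policy is unique.

Again we may assume $Q_0=0$. Then $S_k(s_i,6)=-K+(k-1)\mu/2$ for $k\ge1$. In the original MDP, Theorem 3.1 gives
$$\inf_{k\ge1}\min_i\big(MS_k(s_i)-k\mu/2\big)>-\infty\qquad\text{almost surely.}$$
Choose $K$ so that this infimum exceeds $-K$ with probability at least $1-\delta$, and couple the two MDPs through the same samples. On that event, induction shows that the sixth action is never greedy for $k\ge1$ and that the means agree on the old pairs. In particular, $\liminf_TQ_T(s_i,j)\ge\mu>\rho\mu/2$ for $j\le5$. ∎

*Proof of Corollary 3.3.* For all large $T$, the error in the original MDP exceeds $3\mu/4$ with probability at least $1-\delta/2$. Independently with probability $\theta$, replace each reward by a fixed number $r^\circ(x,a)\in[-1,1]$. The mean rewards become $(1-\theta)\bar r+\theta r^\circ$, so the new MDP is nondegenerate for almost every $r^\circ$. The first $T$ iterations are unchanged with probability at least $1-40T\theta$, and $Q^*$ changes by at most $2\theta/(1-\gamma)$. Take $\theta$ sufficiently small. ∎

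## 5. Nondegenerate MDPs.

This section proves Theorem 3.4. We first show that, from any position, favourable samples can suppress the effect of the bonus for a while. The argument uses independence across state-action pairs. All constants may depend on the MDP.

**Lemma 5.1.** *Under Assumption 1, for every $\theta>0$ there are $n\ge1$ and $p_*>0$ such that, for every $k\ge1$ and every history before iteration $k$, the event*
$$\|Y_{k+n}-Y_k-n\bar r\|_\infty\le\theta n$$
*has conditional probability at least $p_*$.*

*Proof.* For each pair, let $O(x,a)$ be the finite set of outcomes $(r,x')$ such that $p(x'|x,a)>0$ and $r$ is the smallest or largest point in the support of the reward given $(x,a,x')$. Divide the $n$ iterations into $j$ pieces of length $m$.

At the start $s$ of a piece, put $E_s:=Y_s-Y_k-(s-k)\bar r$. Consider the equation
$$\Delta(x,a)=\operatorname*{opt}_{(r,x')\in O(x,a)}\Big[mr+\gamma\big(M(S_s+\Delta)-MS_s\big)(x')\Big],\tag{5.1}$$
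where opt is the minimum if $E_s(x,a)\ge0$ and the maximum otherwise. The right-hand side is a $\gamma$-contraction in $\Delta$. There is therefore a unique solution, and $\|\Delta\|_\infty\le mV_{\max}$. The optimising outcomes define one of finitely many deterministic MDPs.

Require every sample in the piece to have the selected successor and a reward within $\zeta$ of the selected reward. By independence, the conditional probability of this event has a positive lower bound depending only on $m$ and $\zeta$. On this event the piece is a $\zeta$-run. By (4.2), (4.3) and Lemma 4.2(a), the increment $S_{s+m}-S_s$ solves (5.1), with the selected outcomes held fixed, up to an error $o(m)$. The error is uniform as $m\to\infty$ and $\zeta\to0$. Contraction gives $S_{s+m}-S_s=\Delta+o(m)$, and hence
$$E_{s+m}-E_s=\Delta-\Big[m\bar r+\gamma P\big(M(S_s+\Delta)-MS_s\big)\Big]+o(m).$$

In each coordinate, the bracket is a convex combination of the candidates in (5.1). The main term is thus nonpositive where $E_s\ge0$, nonnegative elsewhere, and at most $2mV_{\max}$ in size. It follows that
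$$\|E_{s+m}\|_\infty\le\max\{\|E_s\|_\infty,\,2mV_{\max}\}+o(m).$$
After $j$ pieces, $\|E_{k+n}\|_\infty\le2mV_{\max}+j\,o(m)$. Choose $j$ large, then $m$ large and $\zeta$ small. ∎

*Proof of Theorem 3.4.* For each functional $A=A_{\pi,x,a}$, put $\hat A:=A/A(\bar r)$. Choose $\theta$ so small that every $\hat A(Y)$ increases by at least $n/2$ on the event of Lemma 5.1.

Starting from any time and history, divide the future into stages. At a noncritical time, a stage is one iteration. At a critical time, it is a *block* of $n$ iterations. Let $\mathbb P'$ be the law obtained by conditioning each block, given its past, on the event of Lemma 5.1.

At a noncritical time, $b_k=0$ by Lemma 4.1, so (4.4) shows that $\hat A(Y)$ has drift one. Under $\mathbb P'$, each $\hat A(Y)$ therefore has bounded increments from stage to stage, with conditional mean at least $1/2$. Apply the Hoeffding–Azuma inequality from its first visit to a fixed bounded interval. The expected number of visits to that interval is then bounded independently of the starting point. Hence there is a constant $n_0$ such that, with $\mathbb P'$-probability at least $1/2$, at most $n_0$ blocks are ever started.

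For any finite number of stages, on paths with at most $n_0$ blocks, the original law dominates $p_*^{n_0}\mathbb P'$. Let the number of stages tend to infinity. Given any history, the conditional probability of having only finitely many critical times is thus at least $p_*^{n_0}/2$. By Lévy's zero-one law, this event has probability one.

Consequently $b_k=0$ for all large $k$, and (4.5) gives $Q_T\to Q^*$. Nondegeneracy implies that the optimal policy $\pi^*$ is unique, so $\pi_k=\pi^*$ eventually.

Finally, run SCPE for $\pi^*$ on the same samples, and denote its iterates by $\eta_k^*$ and $\mathcal D_k^*$. Each $\Pi_{\mathcal C}\mathcal T_k^{\pi^*}$ is the projected Bellman operator of a deterministic MDP, and hence a $\sqrt\gamma$-contraction. By (4.1), $\bar\ell_2(\mathcal D_k,\mathcal D_k^*)$ eventually decays geometrically. Since $\eta_T=\frac1T\sum_{k=0}^{T-1}\mathcal D_k$, we have $\bar\ell_2(\eta_T,\eta_T^*)\to0$. The convergence of SCPE completes the proof. ∎

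## 6. Conclusions.

The adjusted speedy rule converges on every nondegenerate finite MDP, which is consistent with the favourable experiments in [3]. For discount factors close to one, it can nevertheless overestimate forever, even when the optimal policy is unique, and it has no uniform PAC bound. The cause is the bonus collected when the greedy action changes. Value-based SQL has no such term.

The proof gives no useful numerical values for $\gamma_0$ or $\mu$, and it uses equal initial expected values. Whether failure is possible for small discount factors remains open.

## REFERENCES

[1] M. G. Azar, R. Munos, M. Ghavamzadeh, and H. J. Kappen, *Speedy Q-learning*, in Advances in Neural Information Processing Systems 24, 2011, pp. 2411–2419.

[2] M. G. Bellemare, W. Dabney, and R. Munos, *A distributional perspective on reinforcement learning*, in Proceedings of ICML, 2017, pp. 449–458.

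[3] M. Böck and C. Heitzinger, *Speedy categorical distributional reinforcement learning and complexity analysis*, SIAM J. Math. Data Sci., 4 (2022), pp. 675–693.

[4] M. Bramson and D. Griffeath, *Capture problems for coupled random walks*, in Random Walks, Brownian Motion, and Interacting Particle Systems, Birkhäuser, 1991, pp. 153–188.

[5] A. M. Devraj, A. Bušić, and S. Meyn, *Optimal matrix momentum stochastic approximation and applications to Q-learning*, arXiv:1809.06277, 2018.

[6] G. Fayolle, V. A. Malyshev, and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*, Cambridge University Press, 1995.

[7] A. Kalai and S. Vempala, *Efficient algorithms for online decision problems*, J. Comput. System Sci., 71 (2005), pp. 291–307.

[8] E. C. Kaya and A. Hashemi, *A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning*, arXiv:2605.06866, 2026.

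[9] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi, *Is Q-learning minimax optimal? A tight sample complexity analysis*, Oper. Res., 72 (2024), pp. 222–236.

[10] C. Lyle, P. S. Castro, and M. G. Bellemare, *A comparative analysis of expected and distributional reinforcement learning*, arXiv:1901.11084, 2019.

[11] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, second ed., Cambridge University Press, 2009.

[12] A. Y. Ng, D. Harada, and S. Russell, *Policy invariance under reward transformations: Theory and application to reward shaping*, in Proceedings of ICML, 1999, pp. 278–287.

[13] Y. Peng, L. Zhang, and Z. Zhang, *Statistical efficiency of distributional temporal difference learning*, in Advances in Neural Information Processing Systems 37, 2024.

[14] J. Ratzkin and A. Treibergs, *A capture problem in Brownian motion and eigenvalues of spherical domains*, Trans. Amer. Math. Soc., 361 (2009), pp. 391–405.

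[15] M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh, *An analysis of categorical distributional reinforcement learning*, in Proceedings of AISTATS, 2018, pp. 29–37.

[16] M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang, and W. Dabney, *Near-minimax-optimal distributional reinforcement learning with a generative model*, in Advances in Neural Information Processing Systems 37, 2024.
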